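# A Short Proof for Computation in Hypertrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shafer (1991) derived local computation in hypertrees from axioms that tie a commutative semigroup to a lattice. We prove his result by one induction with two cases, each using transitivity once and combination once. The induction reaches any domain of the hypertree without changing the construction ordering. It works in every lattice, and it treats marginals, reductions, and resolutions together.

With Shafer's identities, the result extends to hypertree covers. With identities and continuers or extenders (and a zero, when solutions are wanted), his outward computations follow from a single formula, without modularity. His rule for division needs a small correction if marginalizing a potential to its own domain can change it.

## 1. Introduction

The same tree-shaped computation appears in

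- sparse elimination (Rose 1970),
- nonserial dynamic programming (Bertelè and Brioschi 1972), and
- probabilistic expert systems (Lauritzen and Spiegelhalter 1988).

Shafer (1991) explains this common pattern axiomatically. His main result, in his Section 3.3, concerns a product of potentials on a hypertree in an arbitrary lattice. Under the labelling, transitivity, and combination axioms, the marginal of the product on any subdomain of any domain of the hypertree can be found by operations within single domains. With identities, a hypertree cover suffices. He repeats the argument for reductions and resolutions (his Sections 7.3 and 8.2), and he adds an outward phase (his Sections 5.2 and 6.2).

The usual proof, which goes back to Shenoy and Shafer (1988), has two parts. First the hypertree is reordered so that the desired domain comes first. Then twigs are deleted one by one. The first part needs a combinatorial theorem, or the equivalent passage from hypertrees to join trees. Shafer assumes this theorem. It is true for sets of variables, but it is false in general lattices (Section 5.1).

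Our proof does without the first part. We keep the given ordering and look at its last twig. If the twig is not the desired domain, its message can be sent first. If it is the desired domain, it receives the last message, which is the answer to a smaller problem. Either way, the only fact needed about the domains is the definition of twig. Since every domain is now available as a root, the outward phase needs no second analysis of the hypertree.

Most of the ingredients are old. The algorithm is the message passing of Shenoy and Shafer (1988). Our first case is their deletion of a twig, and if the desired domain already comes first, our proof is theirs. Our second case is a step of the familiar recursion over subtrees (see Pouly and Kohlas 2011). Our Axioms G1–G3 are a weakening of Shafer's axioms for resolution. Justifying the outward phase by comparison with Shenoy–Shafer messages is an idea from the literature on valuation algebras (see Lauritzen and Jensen 1997; Kohlas and Shenoy 2000; Kohlas 2003). Kohlas (2017) notes that hypertrees and Markov trees are no longer interchangeable outside the multivariate setting, and he makes Markov trees basic. What we add, and have not found elsewhere, is the observation that the two cases together make reordering unnecessary in every lattice.

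**Outline of the Paper.** Chapter 2 fixes notation. Chapter 3 proves the main theorem and applies it to the inward phase. Chapter 4 derives the outward phase. Chapter 5 gives two counterexamples that explain where we depart from Shafer.

**Topics Not Discussed.** We do not revisit Shafer's examples or the alternative axioms of his Chapter 4. Nor do we try to remove identities from the treatment of covers, as Pouly, Schneuwly, and Kohlas (2011) do for sets of variables.

## 2. Mathematical Preliminaries

The terms and the names of the axioms in this chapter are Shafer's.

### 2.1. Domains and Potentials

*Domains* are elements of a lattice. *Potentials* are elements of a commutative semigroup, whose operation we write as juxtaposition. Each potential $\alpha$ has a domain $d(\alpha)$. The following axiom is in force throughout.

**Axiom A1.** $d(\alpha\beta)=d(\alpha)\vee d(\beta)$.

When we use *identities*, we assume that the potentials on each domain $x$ have an identity $\iota_x$, and that the next axiom holds.

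**Axiom A2.** $\iota_x\iota_y=\iota_y$ for $x\le y$.

Then $\iota_x\alpha=\iota_x\iota_{d(\alpha)}\alpha=\iota_{d(\alpha)}\alpha$ for $x\le d(\alpha)$, so

$$\iota_x\alpha=\alpha\quad\text{whenever }x\le d(\alpha).\tag{2.1}$$

When we use *marginals*, we assume that for each $x\le d(\alpha)$ a potential $\alpha^{\downarrow x}$ on $x$ is given, subject to two axioms.

**Axiom M1.** $(\alpha^{\downarrow y})^{\downarrow x}=\alpha^{\downarrow x}$ for $x\le y\le d(\alpha)$.

**Axiom M2.** $(\gamma\alpha)^{\downarrow d(\gamma)}=\gamma\,\alpha^{\downarrow d(\gamma)\wedge d(\alpha)}$.

### 2.2. Hypertrees

Domains $h_1,\dots,h_n$ form a *hypertree construction ordering* if each $i\ge2$ has a *branch* $b(i)<i$ with

$$h_i\wedge(h_1\vee\dots\vee h_{i-1})=h_i\wedge h_{b(i)}.\tag{2.2}$$

Equivalently, the left-hand side is below $h_{b(i)}$. We allow repeated domains. The edges $\{i,b(i)\}$ form a tree on $\{1,\dots,n\}$.

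Given such an ordering and potentials $\varphi_i$ on $h_i$, we write $\varphi=\varphi_1\cdots\varphi_n$.

## 3. The Inward Phase

We first state what marginals, reductions, and resolutions have in common. We then prove the main theorem once for all three.

### 3.1. Axioms

Suppose we are given a set of triples of potentials, written as *arrows* $\alpha\xrightarrow{\psi}\alpha'$. One may read this as saying that $\alpha'$ simplifies $\alpha$ and that $\psi$ records the way back.

**Axiom G1** (transitivity). If $\alpha\xrightarrow{\psi}\alpha'$ and $\alpha'\xrightarrow{\psi'}\alpha''$, then $\alpha\xrightarrow{\psi\psi'}\alpha''$.

**Axiom G2** (combination). If $\alpha\xrightarrow{\psi}\alpha'$ and $d(\alpha')=d(\alpha)\wedge d(\gamma)$, then $\gamma\alpha\xrightarrow{\psi}\gamma\alpha'$.

**Axiom G3** (existence). For each $x\le d(\alpha)$, some arrow leads from $\alpha$ to a potential on $x$.

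### 3.2. Computational Theory

Choose any node $r$ and any domain $x\le h_r$. Direct the tree toward $r$. For $i\ne r$, let $p(i)$ be the next node from $i$ toward $r$, and set $s_i=h_i\wedge h_{p(i)}$. Set $s_r=x$.

A *run toward* $(r,x)$ works from the leaves to $r$. At node $i$ it forms the potential $\alpha_i$ on $h_i$ and chooses an arrow to a *message* $\mu_i$:

$$\alpha_i=\varphi_i\prod_{j:\,p(j)=i}\mu_j,\qquad \alpha_i\xrightarrow{\psi_i}\mu_i,\qquad d(\mu_i)=s_i.$$

Axiom G3 guarantees that a run exists. The step at node $i$ takes place within $h_i$.

**Theorem 3.1.** *Under Axioms A1, G1, and G2, every run toward $(r,x)$ satisfies*

$$\varphi\xrightarrow{\psi_1\cdots\psi_n}\mu_r.$$

*Proof.* We use induction on $n$. For $n=1$, the conclusion is the only step of the run. For $n>1$, put $b=b(n)$, $\rho=\varphi_1\cdots\varphi_{n-1}$, and $\psi=\psi_1\cdots\psi_{n-1}$. The only neighbor of $n$ is $b$, and (2.2) says that

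$$d(\rho)\wedge d(\varphi_n)=h_b\wedge h_n.$$

So the message between $n$ and $b$, whichever way it goes, has the domain that G2 requires.

If $r\ne n$, then $\alpha_n=\varphi_n$. The steps at $1,\dots,n-1$ form a run toward $(r,x)$, with $\varphi_b\mu_n$ in place of $\varphi_b$. By G2 and then the inductive hypothesis,

$$\rho\varphi_n\xrightarrow{\psi_n}\rho\mu_n\xrightarrow{\psi}\mu_r.$$

If $r=n$, then $\alpha_n=\mu_b\varphi_n$. The steps at $1,\dots,n-1$ form a run toward $(b,h_b\wedge h_n)$, so $\rho\xrightarrow{\psi}\mu_b$ by the inductive hypothesis. By G2 and then the last step of the run,

$$\rho\varphi_n\xrightarrow{\psi}\mu_b\varphi_n\xrightarrow{\psi_n}\mu_r.$$

In both cases, G1 completes the proof. ∎

### 3.3. Marginals, Reductions, and Resolutions

Each of Shafer's inward computations is an instance of the theorem.

*Marginals.* Let $\alpha\xrightarrow{\psi}\alpha'$ mean that $\alpha'$ is a marginal of $\alpha$. The label $\psi$ is arbitrary and is never computed. Axioms G1 and G2 are M1 and M2, and G3 is automatic. The run sets $\mu_i=\alpha_i^{\downarrow s_i}$, and the theorem says that

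$$\varphi^{\downarrow x}=\alpha_r^{\downarrow x}\quad\text{for every }r\text{ and every }x\le h_r.\tag{3.1}$$

This is Shafer's main result.

*Reductions.* Let $\alpha\xrightarrow{\psi}\alpha'$ mean that $\alpha'$ is a reduction of $\alpha$, again with an arbitrary label. Shafer's Axioms R2, R3, and R4 are exactly G1, G2, and G3. So $\mu_r$ is a reduction of $\varphi$ to $x$, however the local reductions are chosen.

*Resolutions.* Let $\alpha\xrightarrow{\psi}\alpha'$ mean that $(\alpha',\psi)$ is a resolution of $\alpha$. Shafer's Axioms S2 and S4 are G1 and G3. His Axiom S3 gives the conclusion of G2 whenever $d(\alpha)\wedge d(\gamma)\le d(\alpha')$, so it implies G2. Thus $(\mu_r,\psi_1\cdots\psi_n)$ is a resolution of $\varphi$ to $x$.

### 3.4. Using Hypertree Covers

The next lemma, which follows Shafer's construction, reduces covers to hypertrees.

**Lemma 3.2.** *Assume A1 and A2. Let $\varphi$ be a finite product of potentials, and let $x\le u=d(\varphi)$. Let $k_1,\dots,k_n$ be a construction ordering such that $x$ and the domain of each factor each lie below some $k_i$. Then the domains $h_i=k_i\wedge u$ form a construction ordering, $x$ lies below one of them, and $\varphi$ is a product of potentials $\varphi_i$ on $h_i$, each formed within $h_i$.*

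*Proof.* For $i\ge 2$,

$$h_i\wedge\bigvee_{j<i}h_j\;\le\; u\wedge k_i\wedge\bigvee_{j<i}k_j\;\le\; u\wedge k_{b(i)}=h_{b(i)}.$$

A domain below both $k_i$ and $u$ is below $h_i$. This places $x$, and it lets us assign each factor to one node whose $h_i$ contains its domain. Let $\varphi_i$ be $\iota_{h_i}$ times the factors assigned to $i$. By (2.1), the product of the $\varphi_i$ is $\varphi$. ∎

Like Shafer, we regard subdomains of feasible domains as feasible. So under A2 the computations of Section 3.3 can be carried out whenever $x\le d(\varphi)$ and the domains of the factors, together with $x$, have a feasible hypertree cover.

## 4. The Outward Phase

In this chapter we assume A1, A2, M1, and M2. We write $\bar\alpha$ for $\alpha^{\downarrow d(\alpha)}$. In Shafer's five examples $\bar\alpha=\alpha$, but his axioms do not force this.

### 4.1. Continuers and Extenders

We need one small extension of M2. The device in its proof comes from Shafer's Lemma 3.6.

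**Lemma 4.1.**

(i) *If $d(\gamma)\le z\le d(\alpha)$, then $(\gamma\alpha)^{\downarrow z}=\gamma\,\alpha^{\downarrow z}$.*

(ii) *For all $\gamma$ and $\alpha$, $\overline{\gamma\alpha}=\gamma\bar\alpha$.*

*Proof.* For (ii), take $z=d(\gamma\alpha)$. In both cases, (2.1) and M2 give

$$(\gamma\alpha)^{\downarrow z}=((\gamma\iota_z)\alpha)^{\downarrow z}=\iota_z\,\gamma\,\alpha^{\downarrow z\wedge d(\alpha)}.$$

The product $\gamma\,\alpha^{\downarrow z\wedge d(\alpha)}$ already has domain $z$, so $\iota_z$ can be dropped. ∎

A potential $\psi$ *continues* $\alpha$ from $x$ to $y$, where $x\le y\le d(\alpha)$, if $\alpha^{\downarrow x}\psi=\alpha^{\downarrow y}$.

More generally, let $E$ be a set of triples $(x,\psi,\beta)$ satisfying the following axioms.

**Axiom E1.** If $(x,\psi,\beta)\in E$, then $x\vee d(\psi)=d(\beta)$.

**Axiom E2.** If $(w,\psi',\beta^{\downarrow x})\in E$ and $(x,\psi,\beta)\in E$, then $(w,\psi'\psi,\beta)\in E$.

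**Axiom E3.** If $(d(\gamma)\wedge d(\beta),\psi,\beta)\in E$, then $(d(\gamma),\psi,\gamma\beta)\in E$.

**Axiom E5′.** If the lattice has a zero $\varnothing$, $(\varnothing,\psi,\beta)\in E$, and $x\le d(\beta)$, then $(\varnothing,\psi^{\downarrow x},\beta^{\downarrow x})\in E$.

The first three are Shafer's, and E5′ is a special case of his E5. We say that $\psi$ *extends* $\alpha$ from $x$ to $y$ if $(x,\psi,\alpha^{\downarrow y})\in E$. An extender from $\varnothing$ to $y$ is a *solution* on $y$. His Axioms T and E4 say that continuers and extenders, respectively, always exist.

Continuers are the extenders for $E=\{(x,\psi,\beta):\beta^{\downarrow x}\psi=\beta\}$. For this set, E1, E2, and E3 are immediate from A1, M1, and M2. Axiom E5′ follows by marginalizing $\beta^{\downarrow\varnothing}\psi=\beta$ to $x$ with Lemma 4.1(i). Solutions are called *normalizations* in this case.

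### 4.2. Computational Theory

Fix a run toward $(r,x)$ that uses marginals. By (3.1), $\varphi^{\downarrow h_r}=\bar\alpha_r$. On the way out, $\varphi^{\downarrow s_i}$ can be found from $\varphi^{\downarrow h_{p(i)}}$ by M1. Parts (i) and (ii) below then give two local ways to reach $\varphi^{\downarrow h_i}$.

**Theorem 4.2.** *Assume A1, A2, M1, and M2.*

(i) *If $i\ne r$ and $\psi_i$ continues $\alpha_i$ from $s_i$ to $h_i$, then $\varphi^{\downarrow h_i}=\varphi^{\downarrow s_i}\psi_i$.*

(ii) *If $i\ne r$, some potential $\chi$ on $s_i$ satisfies $\chi\mu_i=\varphi^{\downarrow s_i}$. If $\alpha_i$ has a continuer from $s_i$ to $h_i$, then every such $\chi$ satisfies $\varphi^{\downarrow h_i}=\chi\bar\alpha_i$.*

(iii) *Suppose $E$ satisfies E1–E3 and E5′, and each $\psi_i$ extends $\alpha_i$ from $s_i$ to $h_i$. Then $\psi_1\cdots\psi_n$ extends $\varphi$ from $x$ to $d(\varphi)$. If $x$ is a zero $\varnothing$ of the lattice, then the recursion*

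$$\sigma_r=\psi_r,\qquad \sigma_i=\sigma_{p(i)}^{\downarrow s_i}\,\psi_i$$

*gives a solution $\sigma_i$ of $\varphi$ on each $h_i$.*

*Proof.* For $i\ne r$, consider a run toward $i$. Node $i$ receives the same messages as before, and one more, say $\lambda_i$ on $s_i$, from $p(i)$. So (3.1) and Lemma 4.1(i) give $\varphi^{\downarrow z}=\lambda_i\alpha_i^{\downarrow z}$ for $s_i\le z\le h_i$. In particular,

$$\varphi^{\downarrow s_i}=\lambda_i\mu_i,\qquad \varphi^{\downarrow h_i}=\lambda_i\bar\alpha_i.\tag{4.1}$$

We need only the existence of $\lambda_i$, not its value.

(i) By (4.1), $\varphi^{\downarrow s_i}\psi_i=\lambda_i\mu_i\psi_i=\lambda_i\bar\alpha_i=\varphi^{\downarrow h_i}$.

(ii) One choice is $\chi=\lambda_i$. For any choice, and any continuer $\psi_i$, part (i) gives $\chi\bar\alpha_i=\chi\mu_i\psi_i=\varphi^{\downarrow s_i}\psi_i=\varphi^{\downarrow h_i}$.

(iii) Take as arrows all $\alpha\xrightarrow{\psi}\alpha^{\downarrow y}$ with $(y,\psi,\bar\alpha)\in E$. Axiom G1 follows from M1 and E2. Axiom G2 follows from M2, E3, and Lemma 4.1(ii). So the first assertion is Theorem 3.1.

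For the second, $\sigma_r$ is a solution on $h_r$ because $\varphi^{\downarrow h_r}=\bar\alpha_r$. If $\sigma_{p(i)}$ is a solution on $h_{p(i)}$, then E5′ and M1 give $(\varnothing,\sigma_{p(i)}^{\downarrow s_i},\varphi^{\downarrow s_i})\in E$. Axiom E3, with $\gamma=\lambda_i$ and $\beta=\bar\alpha_i$, gives $(s_i,\psi_i,\varphi^{\downarrow h_i})\in E$ by (4.1). By E2, $\sigma_i$ is a solution on $h_i$. ∎

Part (i) is the computation of Shafer's Section 5.2.1. Part (ii) is that of his Section 5.2.3, due for probabilities to Jensen, Lauritzen, and Olesen (1990). Part (iii) contains those of his Sections 5.2.2 and 6.2.

Shafer's supplementary Lemma 5.5 also follows. Call $\psi_i$ *proper* if its marginal on $s_i\wedge d(\psi_i)$ is the identity there.

**Lemma 4.3.** *In Theorem 4.2(iii), suppose that $x=\varnothing$ and that the $\psi_i$ are proper continuers. Then $\sigma_i=\Psi^{\downarrow h_i}$, where $\Psi=\psi_1\cdots\psi_n$.*

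*Proof.* Put $\theta_i=\iota_{s_i}\psi_i$. This has domain $h_i$, and $\theta_1\cdots\theta_n=\Psi$ by (2.1), since $d(\Psi)=d(\varphi)$. By M2 and A2, $\theta_i^{\downarrow s_i}=\iota_{s_i}$. Hence $\bar\iota_{s_i}=\iota_{s_i}$ by M1, and $\bar\theta_i=\theta_i$ by Lemma 4.1(ii).

In the run for the factors $\theta_i$, the messages are therefore identities, node $i$ forms $\theta_i$, and $\psi_i$ continues $\theta_i$ from $s_i$ to $h_i$. By (3.1) and Theorem 4.2(i), $\Psi^{\downarrow h_r}=\psi_r$, and $\Psi^{\downarrow h_i}=\Psi^{\downarrow s_i}\psi_i$ for $i\ne r$. This is the recursion that defines the $\sigma_i$. ∎

## 5. Other Comments

### 5.1. Can Any Domain Come First?

Order the following six sets by inclusion:

$$\varnothing,\quad\{A\},\quad\{B\},\quad\{C\},\quad\{A,B\},\quad\{A,B,C\}.$$

They form a lattice in which meets are intersections and $\{A\}\vee\{C\}=\{B\}\vee\{C\}=\{A,B,C\}$.

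The sequence $\{A\},\{B\},\{C\}$ is a construction ordering, with $b(2)=1$ and $b(3)=2$, because both sides of (2.2) are empty. But no construction ordering of these three domains begins with $\{C\}$. Its last domain would be $\{A\}$ or $\{B\}$, and each of these lies below the join of the other two without lying below either.

The lattice supports a model of A1, A2, M1, and M2. Take $A,B,C$ to be binary variables, and take the potentials on $x$ to be the real functions of the variables in $x$. Combine by adding, with the sum regarded as a function on the join, and marginalize by maximizing. The identities are the zero functions.

A run toward $\{C\}$ begins by deleting $\{A\}$. The product that remains, $(\max\varphi_1)+\varphi_2+\varphi_3$, still has domain $\{A,B,C\}$. Unless $\varphi_1$ is constant, it is not a marginal of $\varphi$. So the invariant of the usual proof fails here, although the run ends with the right answer by Theorem 3.1.

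### 5.2. Is the Bar Needed?

Shafer's Lemma 5.6 has $\alpha_i$ where Theorem 4.2(ii) has $\bar\alpha_i$. The two statements agree when $\bar\alpha_i=\alpha_i$, but his version does not follow from his axioms.

To see this, use the construction in his Section 3.5.1. Start with a model that has continuers, and give each potential a marked and an unmarked copy. Every marginal is marked, and a product is marked exactly when some factor is. The axioms still hold, and continuers still exist. Let $i\ne r$ be a leaf with $\varphi_i$ unmarked. Since $\mu_i$ is marked, the equation $\chi\mu_i=\varphi^{\downarrow s_i}$ has an unmarked solution $\chi$. Then $\chi\alpha_i$ is unmarked, whereas $\varphi^{\downarrow h_i}$ is marked.
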